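# The Cost of Constant Envelope Signaling in Large MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** No formula is known for the capacity of a general Gaussian MIMO channel whose input vector has a constant norm. We ask how many nats this constraint costs relative to water-filling, and how it changes the power allocation. We consider channels in which water-filling uses a large number $k$ of eigenmodes, a fixed fraction of them at an SNR bounded away from zero and infinity. If only $o(k)$ modes are close to the water level, the cost is, up to $o(1)$, an explicit function of the second and fourth moments of the normalized water-filling powers. The same formula holds under the peak power constraint. If no mode is close to the water level, its error is at most $1/k$ up to logarithmic factors. It is then attained by a Gaussian vector that is conditioned on the sphere after its variances have been randomly perturbed along one explicit direction. Every asymptotically optimal input has this additional fluctuation. Finally, when all modes keep a fixed relative distance from the water level, we find the first correction to water-filling in the mean powers of the capacity-achieving input. It moves power from the strong modes to the weak ones.

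## I. Introduction

Smith [1] proved that a peak-limited scalar Gaussian channel has a discrete optimal input. Shamai and Bar-David [2] treated the quadrature channel, and Rassouli and Clerckx [3] treated the identity matrix in any dimension $n$, where the optimal input lies on finitely many spheres. Dytso *et al.* [4] showed that one sphere suffices up to a radius of about $1.86\sqrt n$. For general matrices, capacity bounds were given in [5] and [6], and those of [6] meet as the SNR tends to infinity. The $2\times2$ channel with a small peak power was studied in [7].

Rassouli and Clerckx [8] considered inputs of constant norm over non-identity channels. They found that a full-rank channel loses one degree of freedom (DoF). For the $2\times2$ channel, they also observed numerically that the power allocation departs from water-filling as the condition number grows.

This paper determines the finite-SNR counterpart of the lost DoF, and the departure from water-filling, for large channels. We assume that a fixed fraction of the active modes have moderate SNR and that few modes are close to the water level. Under these assumptions, the constant envelope and peak power capacities are obtained up to a vanishing error in total, not per antenna. To our knowledge, this was not known for unequal singular values. For equal singular values, the constant is the one given by a normal approximation of the output norm, and no novelty is claimed for it.

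The obvious input is the water-filling Gaussian conditioned on the sphere, which is a Bingham distribution [9]. It falls short of capacity by a constant unless the active gains are asymptotically equal. One scalar random perturbation of its variances closes the gap. When all modes are separated from the water level, we also obtain the mean powers of the exact optimizer to first order.

The converse uses the duality method (see [10]). The test density is generated by a differential operator that makes the dual bound exactly constant on the sphere of the active modes. Achievability uses a local limit theorem of Richter's type [11]. It also uses a bounded likelihood ratio between spherical and Gaussian outputs, a device familiar from finite blocklength analysis [12]. The optimization of energy fluctuations in second-order capacity terms appears, for other problems, in [13] and [14]. In particular, [13] derives a water-filling rule for the fluctuations of a sample covariance under a sensing cost.

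Section II gives the model and Section III states the results, which are proved in Section IV. Section V treats limiting spectra and the direction of the power transfer. Section VI evaluates the formulas, and Section VII concludes.

## II. System model

Consider the real memoryless channel
$$Y=HX+W,\qquad X\in\mathbb R^n,\quad W\sim\mathcal N(0,I),\tag{1}$$
where $H\ne0$ is known at both ends and has singular values $\lambda_1\ge\dots\ge\lambda_n\ge0$. The constant envelope and peak power capacities, in nats, are
$$C=\sup_{\|X\|=R}I(X;Y),\qquad C_{\rm pk}=\sup_{\|X\|\le R}I(X;Y).\tag{2}$$

The water level $L$ solves $\sum_j(L-\lambda_j^{-2})^+=R^2$. Put $N_j=1/(L\lambda_j^2)$. The modes with $N_j<1$ are called *active*. Let $k$ be their number, and put $p_j=1-N_j$ for $j\le k$. In Sections II–IV, energy is measured in units of $L$. After a singular value decomposition, the channel is
$$Y_j=X_j+\sqrt{N_j}\,W_j,\qquad R^2=\sum_{j\le k}p_j,\tag{3}$$
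with no output for the modes with $N_j=\infty$. The water-filling capacity is $C_{\rm wf}=-\frac12\sum_{j\le k}\ln N_j$, and $C\le C_{\rm pk}\le C_{\rm wf}$.

For $w\in\mathbb R^k$, write $\langle w\rangle=\frac1k\sum_{j\le k}w_j$. Products and powers of vectors are entrywise. Throughout, we fix $\epsilon>0$ and assume
$$\langle p(1-p)\rangle\ge\epsilon.\tag{4}$$
Since mode $j$ has SNR $p_j/(1-p_j)$, this says that a fixed fraction of the active modes have moderate SNR. Define
$$a=\langle p^2\rangle,\quad b=\langle p^4\rangle,\quad m=1-p^2,\quad \mu=1-a,\quad \beta=\frac{\langle m^2\rangle}{\mu},\quad u=\frac{p^2-a}{\sqrt{a\mu}}.\tag{5}$$
Note that $m=N(2-N)$ and $1-\beta=(a-b)/\mu$. By (4), $\mu\ge\epsilon$ and $a\ge a-b\ge\epsilon^2$.

The fluctuations of the input and output energies are measured by
$$V_w(x)=\frac1{\sqrt{2k}}\sum_{j\le k}w_j(x_j^2-p_j),\qquad T_w(y)=\frac1{\sqrt{2k}}\sum_{j\le k}w_j(y_j^2-1).\tag{6}$$
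Put $\ell=\ln k$ and $\eta=\sqrt{2/k}$. The number of modes *close to the water level* is
$$s=\#\{j\le n:\ |N_j-1|\le \ell^3/\sqrt k\}.$$

The constants $K,c>0$ and those implied by $O(\cdot)$ depend only on $\epsilon$, and $k$ is always large enough in terms of $\epsilon$. The notation $\tilde O(\cdot)$ also hides a fixed power of $\ell$. A vector is *bounded* if its entries are $O(1)$. A quantity is *negligible* if it decays faster than every power of $k$.

## III. Main results

Let
$$\Delta=\frac12\left[\ln\frac1{1-a}-\frac{a-b}{1-a}\right].\tag{7}$$

**Theorem 1.** Under (4), both $C$ and $C_{\rm pk}$ equal
$$C_{\rm wf}-\Delta+O(s/k)+\tilde O(1/k).\tag{8}$$
If $s=0$, the following input achieves (8). Draw a standard normal $\tau$ conditioned on $|\tau|\le\ell^{3/2}$, and put
$$p_j(\tau)=p_j+\eta\,\tau u_j.\tag{9}$$
Given $\tau$, draw $(X_1,\dots,X_k)$ from $\mathcal N(0,\operatorname{diag}p(\tau))$ conditioned on having norm $R$. Set the other coordinates to zero.

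**Theorem 2.** Consider a sequence of channels satisfying (4), with $k\to\infty$ and $s=o(k)$.

(a) Suppose that $\|X\|\le R$ and $I(X;Y)\ge C-o(1)$. For bounded $w$ and fixed real $t$, we have $\mathbb E e^{itV_w(X)}=e^{-t^2\sigma_w^2/2}+o(1)$, where
$$\sigma_w^2=\langle p^2w^2\rangle-\frac{\langle p^2w\rangle^2}{a}+\langle uw\rangle^2.\tag{10}$$

(b) The input of Theorem 1 with $\tau$ fixed at $0$ achieves $C_{\rm wf}-\Delta_0+o(1)$, where
$$\Delta_0=\Delta+\frac12\left[\ln\frac1{1-\gamma}-\gamma\right],\qquad\gamma=\frac{b-a^2}{a(1-a)}.\tag{11}$$

The first two terms of (10) come from conditioning a Gaussian vector on its norm. The third is the fluctuation produced by $\tau$. We have $\Delta_0>\Delta$ unless all active gains are equal.

For the mean powers, define
$$g(x)=\frac2\mu\left[(1+\beta)x-2x^3+x^4\right],\qquad \bar g=\langle g(N)\rangle.\tag{12}$$

**Theorem 3.** Assume (4) and $|N_j-1|\ge\epsilon$ for all $j\le n$. Let $X^*$ achieve $C$ or $C_{\rm pk}$. Uniformly over $w\in[-1,1]^k$,
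$$\sum_{j\le k}w_j\,\mathbb E X_j^{*2}=\sum_{j\le k}w_j\left(p_j+\frac{g(N_j)-\bar g}{k}\right)+\tilde O(k^{-1/16}).\tag{13}$$
The inactive modes together receive mean energy $\tilde O(k^{-1/2})$.

## IV. Proof of the theorems

We first construct a test density $q$ and express the mutual information of any input through its divergence from $q$. We then show that the proposed input makes this divergence $\tilde O(1/k)$. This gives Theorem 1 and forces every good output density to be close to $q$, from which Theorems 2 and 3 follow.

### A. Preliminaries

Let $\phi$ be the standard normal density on $\mathbb R^k$. For $\xi\sim\mathcal N(\alpha,v)$,
$$\ln\mathbb E e^{z\xi^2}=-\tfrac12\ln(1-2vz)+\frac{\alpha^2z}{1-2vz}.\tag{14}$$
For $v\le2$ and complex $|z|\le1/8$, the third derivative of (14) is at most a constant times $\operatorname{Var}\xi^2=2v^2+4v\alpha^2$.

Let $w$ be bounded. By (14), $\mathbb E_\phi e^{z|T_w|}\le2e^{Kz^2}$ for $0\le z\le c\sqrt k$, and Bernstein's inequality gives
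$$\mathbb P_\phi(|T_w|>t)\le2\exp\left(-\frac{t^2}{2\langle w^2\rangle+K\eta t}\right).\tag{15}$$
Put $U_w=T_w(Y)-V_w(X)$. For $\|x\|^2\le k$ and bounded complex $z$, a Taylor expansion of (14) gives
$$\ln\mathbb E[e^{zU_w}\mid X=x]=\tfrac{z^2}2\left(\langle mw^2\rangle+2\eta V_{Nw^2}(x)\right)+O(\eta).\tag{16}$$
Here $\eta V_{Nw^2}(x)=O(1)$. Given $X$, the variable $U_w$ is centered, and by (16) its exponential moments of fixed order are bounded.

If $\phi_e$ is the density of $\mathcal N(0,\operatorname{diag}(1+e))$ with $|e_j|\le1/2$, then
$$\ln\frac{\phi_e}{\phi}=\sum_{j\le k}\left[\frac{e_j}2(y_j^2-1)-\frac{e_j^2}4(2y_j^2-1)+O\big(|e_j|^3(1+y_j^2)\big)\right].\tag{17}$$

Give $\mathbb R^k$ the inner product $\langle vw\rangle$, and write $(v\otimes v')w=\langle v'w\rangle v$. The symbol $\|\cdot\|$ still denotes the usual norm. With $\mathbf 1$ the all-ones vector, define
$$\omega=\frac{1+\beta-2m}{\mu},\quad B=\frac{\mathbf 1\otimes\omega+\omega\otimes\mathbf 1}2,\quad\Gamma_0=I-\frac{p^2\otimes p^2}a,\quad\Gamma=\Gamma_0+u\otimes u.\tag{18}$$

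**Proposition 1.** We have $\Gamma^{-1}=I+B$, $\det\Gamma=\mu$ and $B\succeq-\frac12I$.

*Proof.* Substituting $p^2=a+\sqrt{a\mu}\,u$ and $m=\mu-\sqrt{a\mu}\,u$ shows that
$$\Gamma=I-\mathbf 1\otimes\mathbf 1+m\otimes m/\mu.$$
Thus $0\preceq\Gamma\preceq2I$, $\Gamma\mathbf 1=m$ and $\Gamma m=(1+\beta)m-\mu\mathbf 1$. Since $\langle\omega m\rangle=1-\beta$, we also have $(I+B)m=\mathbf 1$ and $(I+B)\mathbf 1=(1+\beta-m)/\mu$. Both $\Gamma$ and $I+B$ are the identity on the orthogonal complement of $\mathbf 1$ and $m$. The three claims follow, including when $m$ is constant. ∎

### B. The test density

In this subsection we assume $N_j\ge1+\ell^2/\sqrt k$ for $j>k$. We allow $p_j=0$ for some $j\le k$.

Fix a smooth odd function $\chi_0$ that is the identity on $[-1,1]$, is constant on $[2,\infty)$ and satisfies $0\le\chi_0'\le1$. Put $\chi(t)=\ell\chi_0(t/\ell)$, so that $|\chi|\le2\ell$. On $\mathbb R^k$, define
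$$F=\frac12+\frac{\chi(T_\omega)}{2\sqrt{2k}},\qquad\mathcal A=\sum_{j\le k}(y_j-N_j\partial_j)^2-R^2.$$
Differentiation gives $\mathcal AF=\frac12(\|y\|^2-k)+\Psi$, where
$$\Psi=\tfrac12T_{\mathbf 1}\chi(T_\omega)-\chi'(T_\omega)\big\langle\omega(Ny^2-\tfrac12N^2)\big\rangle+\frac{\chi''(T_\omega)}{\sqrt{2k}}\langle N^2\omega^2y^2\rangle.\tag{19}$$
On $\{|T_\omega|\le\ell\}$ this reduces to
$$\Psi=\tfrac12T_{\mathbf 1}T_\omega-\tfrac12(1-\beta)-\eta T_{N\omega}.\tag{20}$$

For $0\le\theta\le1$, the function $\phi e^{-\theta\Psi}$ has Gaussian decay. Let $Z_\theta$ be its integral, and put $q_\theta=\phi e^{-\theta\Psi}/Z_\theta$ and $q=q_1$. Let $\bar q$ be the product of $q$ and the densities $\mathcal N(0,N_j)$ of the remaining outputs.

**Proposition 2.** For $\|x\|\le R$, put $r(x)=R^2-\sum_{j\le k}x_j^2$. Then
$$D(P_{Y|X=x}\|\bar q)=C_{\rm wf}+\ln Z_1-d(x),\qquad d(x)\ge r(x)/\sqrt k,\tag{21}$$
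and $d(x)=0$ if $r(x)=0$. Consequently, any input in the ball, with output density $f$, satisfies
$$I(X;Y)=C_{\rm wf}+\ln Z_1-\mathbb E\,d(X)-D(f\|\bar q).\tag{22}$$

*Proof.* For smooth $G$ whose derivatives grow polynomially, Gaussian integration by parts gives $\mathbb E[(y_j-N_j\partial_j)G\mid x]=x_j\mathbb E[G\mid x]$. Applying this twice gives $\mathbb E[\mathcal AF\mid x]=-r(x)\mathbb E[F\mid x]$.

Since $-\ln q=\frac k2\ln(2\pi e)+\mathcal AF+\ln Z_1$, the equality in (21) holds with
$$d(x)=r(x)\,\mathbb E[F\mid x]-\sum_{j>k}\frac{x_j^2}{2N_j}.$$
The inequality follows from $F\ge\frac12-\ell/\sqrt{2k}$, from $\sum_{j>k}x_j^2\le r(x)$, and from the assumption on $N_j$. Averaging over $x$ gives (22). ∎

**Proposition 3.** The following hold for bounded $v,w$ and bounded real $t$.

(a) The norm of $q_\theta/\phi$ in $L^{3/2}(\phi)$ is at most $K$.

(b) $\ln Z_1=-\Delta+O(1/k)$.

(c) $\mathbb E_qe^{itT_w}=e^{-t^2\langle w\,\Gamma w\rangle/2}+O(\eta)$.

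(d) If $\langle v\rangle=0$, then $\sqrt{2k}\,\mathbb E_qT_{\Gamma^{-1}v}=\langle v\,g(N)\rangle+O(\eta)$.

*Proof.* (a) Let $\varrho=\langle\omega^2\rangle^{1/2}\ge\langle\omega m\rangle\ge\epsilon^2$, and put $v_\pm=\frac12(\varrho^{1/2}\mathbf 1\pm\varrho^{-1/2}\omega)$. These vectors are bounded and orthogonal, and $B=v_+\otimes v_+-v_-\otimes v_-$. Proposition 1 therefore gives $\langle v_-^2\rangle\le\frac12$.

Since $T_{\mathbf 1}T_\omega=T_{v_+}^2-T_{v_-}^2$ and $0\le\chi(t)/t\le1$,
$$-T_{\mathbf 1}\chi(T_\omega)\le M:=\min\{T_{v_-}^2,\ 2\ell|T_{\mathbf 1}|\}.$$
By (15), the event $|T_{v_-}|\le k^{1/4}$ contributes $O(1)$ to $\mathbb E_\phi e^{7M/8}$. By Cauchy–Schwarz, its complement contributes at most $Ke^{K\ell^2-c\sqrt k}$.

The last two terms of (19) are $O(1+\|y\|^2/k)$, so their exponential moments of fixed order are bounded. Hölder's inequality with exponents $7/6$ and $7$ gives $\mathbb E_\phi e^{-3\theta\Psi/2}\le K$. Jensen's inequality gives $Z_\theta\ge c$, and (a) follows.

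(b)–(d) By (a) and (15), under $q_\theta$ each $T_w$ has bounded moments and the event $|T_w|>\ell$ is negligible. We may therefore use (20) inside the expectations below, with negligible error.

Let $\mathcal D_v=(2k)^{-1/2}\sum_jv_jy_j\partial_j$. Then $\mathbb E_\phi[T_vG]=\mathbb E_\phi[\mathcal D_vG]$ and $\mathcal D_vT_w=\langle vw\rangle+\eta T_{vw}$. Replacing $G$ by $Ge^{-\theta\Psi}$ gives
$$\mathbb E_{q_\theta}[T_{(I+\theta B)v}\,G]=\mathbb E_{q_\theta}[\mathcal D_vG]-\theta\eta\,\mathbb E_{q_\theta}[Q_vG]+O(\eta^2),\tag{23}$$
where
$$Q_v=\tfrac12(T_vT_\omega+T_{\mathbf 1}T_{v\omega})-\langle vN\omega\rangle.$$
Here $G$ may be $e^{itT_w}$ or a product of at most two statistics $T_w$.

The operator $(I+\theta B)^{-1}$ preserves boundedness. Indeed, its norm is at most $2$, and $(I+\theta B)v=w$ implies $\max_j|v_j-w_j|\le K\langle v^2\rangle^{1/2}$.

Taking $G=1$ in (23) shows that all first moments of the statistics are $O(\eta)$. Taking $G=T_wT_{w'}$ then shows that all third moments are $O(\eta)$. Taking $G=T_w$ finally gives
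$$\mathbb E_{q_\theta}[T_vT_w]=\langle w\,(I+\theta B)^{-1}v\rangle+O(\eta^2).\tag{24}$$
Since $\langle\omega\,(I+\theta B)^{-1}\mathbf 1\rangle=\operatorname{tr}B(I+\theta B)^{-1}$, we obtain
$$\frac{d}{d\theta}\ln Z_\theta=-\mathbb E_{q_\theta}\Psi=\frac{1-\beta}2-\frac12\frac d{d\theta}\ln\det(I+\theta B)+O(\eta^2).$$
Integration gives $\ln Z_1=\frac12(1-\beta+\ln\mu)+O(1/k)$, which is (b).

For (c), take $\theta=1$, $v=\Gamma w$ and $G=e^{itT_w}$ in (23). The characteristic function $\psi$ of $T_w$ then satisfies $\psi'(t)=-t\langle w\,\Gamma w\rangle\psi(t)+O(\eta)$, which integrates to (c).

For (d), equation (23) with $G=1$, together with (24), gives
$$\sqrt{2k}\,\mathbb E_qT_{\Gamma^{-1}v}=\langle v\,(2N\omega-m\omega-\Gamma\omega)\rangle+O(\eta).$$
Now $\Gamma\omega=\omega-\langle\omega\rangle+(1-\beta)m/\mu$ and $2N-m=N^2$. Substitution shows that the vector in parentheses differs from $g(N)$ by a constant vector. ∎

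### C. The proposed input

**Proposition 4.** Let $\xi_j\sim\mathcal N(\alpha_j,v_j)$, $j\le k$, be independent, with $v_j\le2$ and $\langle v^2\rangle\ge c$. Let $\Xi=\sum_j\xi_j^2$ have variance $\sigma^2$. Then the density of $\Xi$ is at most $K/\sqrt k$. If also $\sigma^2=O(k)$, the density of $(\Xi-\mathbb E\Xi)/\sigma$ at any $|x|\le\ell^2$ is $(2\pi)^{-1/2}e^{-x^2/2}(1+\tilde O(\eta))$.

*Proof.* For real $|z_0|\le1/8$, formula (14) and concavity of the logarithm give
$$\frac{|\mathbb Ee^{(z_0+it)\Xi}|}{\mathbb Ee^{z_0\Xi}}\le\prod_j(1+v_j^2t^2)^{-1/4}\le(1+4t^2)^{-ck/16}.\tag{25}$$
Fourier inversion with $z_0=0$ proves the first claim.

Let $\kappa$ be the cumulant generating function of the standardized sum. By (14), $\kappa(z)=z^2/2+O(|z|^3/\sigma)$ for $|z|\le\sigma/8$. The required density is
$$\frac1{2\pi}\int e^{\kappa(x+it)-(x+it)x}\,dt.$$
For $|t|\le c'\sigma$, the exponent is $-(x^2+t^2)/2+O((|x|^3+|t|^3)/\sigma)$. If $c'$ is small, the error term is at most $t^2/4+o(1)$. This range thus gives the claimed value. By (25), the remaining range gives an exponentially small relative error. ∎

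**Proposition 5.** Suppose that $p_j\ge\ell^2/\sqrt k$ for all $j\le k$. The density $f$ of the first $k$ outputs under the input of Theorem 1 satisfies $D(f\|q)=\tilde O(1/k)$.

*Proof.* The variances (9) are positive and sum to $R^2$. Fix $\tau$, put $e=\eta\tau u$, and let $f_\tau$ be the output density given $\tau$. The unconditioned input $\tilde X\sim\mathcal N(0,\operatorname{diag}p(\tau))$ has output density $\phi_e$. By Bayes' rule,
$$\frac{f_\tau(y)}{\phi_e(y)}=\frac{\text{density of }\|\tilde X\|^2\text{ at }R^2\text{ given }Y=y}{\text{density of }\|\tilde X\|^2\text{ at }R^2}.$$

A priori, $\|\tilde X\|^2$ has mean $R^2$ and variance $2ka(1+\tilde O(\eta))$. Given $y$, the coordinates of $\tilde X$ are independent normal variables with means $y_jp_j(\tau)/(1+e_j)$ and variances $N_jp_j(\tau)/(1+e_j)$. By (4) and Proposition 4, $f_\tau\le K\phi_e$ everywhere.

Let $\mathcal G$ be the set on which $|T_\omega|\le\ell$ and $|T_{p^i}|\le\ell$ for $i=0,\dots,4$. On $\mathcal G$, the conditional mean of $\|\tilde X\|^2-R^2$ is
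$$\sum_j\frac{p_j(\tau)^2}{(1+e_j)^2}(y_j^2-1-e_j)=\sqrt{2k}\,\big(T_{p^2}-\tau\langle p^2u\rangle\big)+\tilde O(1).$$
Here we used $p_j(\tau)^2/(1+e_j)^2=p_j^2+2p_jN_je_j+O(e_j^2)$ and the fact that $pNu$ is a quartic polynomial in $p$. Up to a factor $1+\tilde O(\eta)$, the conditional variance is $2k\langle N^2p^2+2Np^3\rangle=2k(a-b)$.

Proposition 4 and (17) now give, uniformly on $\mathcal G$,
$$\frac{f_\tau}{\phi}=\sqrt{\frac a{a-b}}\exp\left(\tau T_u-\frac{\tau^2\langle u^2\rangle}2-\frac{(T_{p^2}-\tau\langle p^2u\rangle)^2}{2(a-b)}\right)(1+\tilde O(\eta)).\tag{26}$$

Consider Gaussian laws on $\mathbb R^k$ with respect to the inner product $\langle vw\rangle$. Since $\Gamma_0^{-1}=I+p^2\otimes p^2/(a-b)$, the main term of (26) is the likelihood ratio of $\mathcal N(\tau u,\Gamma_0)$ to $\mathcal N(0,I)$ at the point $\sqrt{k/2}\,(y^2-1)$. Averaging over a standard normal $\tau$ replaces the first law by $\mathcal N(0,\Gamma)$.

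The integrand in this average is proportional to a normal density in $\tau$ with mean $O(\ell)$ and variance at most $1$. The truncation of $\tau$ therefore has a negligible relative effect. By Proposition 1,
$$f/\phi=\mu^{-1/2}e^{-T_{\mathbf 1}T_\omega/2}(1+\tilde O(\eta))\quad\text{on }\mathcal G.$$
By (20) and Proposition 3(b), the same formula holds for $q/\phi$. Hence $\mathcal G$ contributes $\tilde O(\eta^2)$ to
$$D(f\|q)=\int\big(f\ln(f/q)-f+q\big).$$

It remains to bound the contribution of $\mathcal G^c$. The law of $T_w$ under $\phi_e$ is that of $\tau\langle uw\rangle+T_{(1+e)w}$ under $\phi$. By (15), the tail of $\tau$ and $f_\tau\le K\phi_e$, the set $\mathcal G^c$ is negligible under $f$. It is also negligible under $q$. Since $\ln(f/q)\le K(k+\|y\|^2)$ everywhere, its contribution is negligible by Cauchy–Schwarz. ∎

### D. Proof of Theorems 1 and 2

*Proof of Theorem 1.* If $s=0$, all claims follow from (22) and Propositions 3(b) and 5.

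For the upper bound in general, we may assume $s\le k$, since otherwise $C_{\rm pk}\le C_{\rm wf}$ suffices. For each inactive mode close to the water level, lower $N_j$ to $1$ and count the mode as active with $p_j=0$. This cannot decrease any mutual information, and it leaves $C_{\rm wf}$ unchanged. It changes $\Delta$ by $O(s/k)$ and preserves (4) with $\epsilon/2$. Subsection B applies to the new channel and gives
$$C_{\rm pk}\le C_{\rm wf}-\Delta+O((1+s)/k).$$

For the lower bound, send independent equiprobable symbols $\pm\sqrt{p_j}$ on the active modes close to the water level. These symbols have constant energy. At small SNR $x$, binary and Gaussian inputs both achieve $x/2-x^2/4+O(x^3)$. The total loss on these modes is thus $O(s\ell^9k^{-3/2})=O(s/k)$.

By (4), at least $\epsilon k$ active modes remain. They satisfy (4) with $\epsilon/2$ and the hypothesis of Proposition 5, and their value of $\Delta$ differs from the original by $O(s/k)$. Using the proposed input on them, independently of the binary symbols, gives the lower bound on $C$. ∎

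*Proof of Theorem 2.* (a) Pass to the improved channel of the preceding proof, and extend $w$ by zeros. Since $s=o(k)$, this changes (10) by $o(1)$ and $V_w$ by a factor $1+o(1)$.

By (22) and Theorem 1, the divergence of the output from $\bar q$ tends to zero. By Pinsker's inequality and Proposition 3(c),
$$\mathbb Ee^{itT_w(Y)}=e^{-t^2\langle w\,\Gamma w\rangle/2}+o(1)$$
for every bounded $w$. In particular, $T_w(Y)$ is tight, and so is $V_w=T_w-U_w$. Applied to $Nw^2$, this shows that $\eta V_{Nw^2}\to0$ in probability. Then (16) gives
$$\mathbb Ee^{itT_w(Y)}=e^{-t^2\langle mw^2\rangle/2}\,\mathbb Ee^{itV_w(X)}+o(1).$$
By (18), $\langle w\,\Gamma w\rangle-\langle mw^2\rangle=\sigma_w^2$, which proves (a).

(b) The first $k$ outputs have mean energy $k$, so the rate is $C_{\rm wf}-D(f_0\|\phi)$. For $\tau=0$, the proofs of (26) and of $f_0\le K\phi$ need no lower bound on the $p_j$. Under $\phi$, the statistic $T_{p^2}/\sqrt b$ is asymptotically standard normal. Bounded convergence gives
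$$D(f_0\|\phi)=\tfrac12\left[-\ln(1-b/a)-b/a\right]+o(1).$$
Since $1-b/a=(1-a)(1-\gamma)$, the main term rearranges to (11). ∎

### E. Proof of Theorem 3

Here $s=0$. Let $f^*$ be the output density of $X^*$. We use the standard optimality condition [1], [15]: $D(P_{Y|X=x}\|f^*)$ equals the capacity for almost every $x$ under the law of $X^*$.

By (21), (22), Theorem 1 and Pinsker's inequality,
$$D(f^*\|\bar q)+\mathbb E\,d(X^*)=\tilde O(1/k),\qquad\|f^*-\bar q\|_1+\mathbb E\,r(X^*)=\tilde O(\eta).\tag{27}$$
This proves the claim about the inactive modes, and it proves (13) for $w=\mathbf 1$.

Apply the inequality $\mathbb E_{f^*}G\le D(f^*\|\bar q)+\ln\mathbb E_{\bar q}e^G$ to $G=|T_w|\,1\{|T_w|>\ell/2\}$. The last term is negligible by Proposition 3(a), so $\mathbb E_{f^*}G=\tilde O(1/k)$. Since $|V_w|\le2\max(|T_w|,|U_w|)$, this and (16) give
$$\mathbb E|T_w-\chi(T_w)|+\mathbb E|V_w-\chi(V_w)|=\tilde O(1/k).\tag{28}$$

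The bounds (27) determine $\mathbb ET_w$ only to within $\tilde O(\eta)$, which is the size of the correction we seek. To improve on this, we first show that the receiver's best estimate of $V_w$ is nearly linear in the output energies.

**Proposition 6.** For bounded $w$, put $w'=w-\Gamma^{-1}(mw)$. Then
$$\mathbb E\big|\,\mathbb E[V_w(X^*)\mid Y]-T_{w'}(Y)\big|=\tilde O(k^{-1/8}).$$

*Proof.* By linearity, assume $w\ge0$. Put $t=k^{-1/8}$, $h=mw$ and $c_j=(1+\eta tw_jN_j)^{-1}$. Let $\mathcal M$ be the Markov kernel
$$Y_j'=c_jY_j+\sqrt{c_j(1-c_j)N_j}\,W_j',\qquad j\le k,$$
where $W'$ is new standard normal noise and the other coordinates are unchanged. We compute its action on $f^*$ and on $\bar q$.

The kernel maps $\mathcal N(x_j,N_j)$ to $\mathcal N(c_jx_j,c_jN_j)$. Hence it maps $P_{Y|X=x}$ to the normalized tilt of that law by $e^{-tT_w}$, or equivalently by $e^{-tU_w}$. Expanding the tilt with the help of (16) and averaging over $x$ gives
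$$\big\|\mathcal Mf^*-f^*\,(1-t\,\mathbb E[U_w\mid Y])\big\|_1=O(t^2).\tag{29}$$

Now let $Y\sim\phi$. Then $Y'$ has density $\phi_e$ with $e=-\eta th+O(\eta^2t^2)$. By (17),
$$\ln(\phi_e/\phi)=-tT_h+O\big(t^2(1+\|y\|^2/k)\big).$$
Thus $\phi_e/\phi=1-tT_h+O(t^2)$ in $L^i(\phi)$ for each fixed finite $i$.

The differences $Y_j'^2-Y_j^2=(Y_j'-Y_j)(Y_j'+Y_j)$ are independent. Each is a product of two centered normal variables with standard deviations $O(k^{-1/4})$ and $O(1)$. For bounded $v$, Bernstein's inequality shows that, outside a negligible event,
$$T_v(Y')=T_v(Y)-t\langle vh\rangle+\tilde O(k^{-1/4}).$$
Put $\Lambda=q/\phi$. By (20), again outside a negligible event,
$$\Lambda(Y)=\Lambda(Y')\big(1-tT_{Bh}(Y')+\tilde O(t^2)\big).$$

By Proposition 3(a) and Hölder's inequality, $\Lambda(Y)$ and $\Lambda(Y')$ are bounded in $L^{5/4}$. The exceptional event therefore contributes negligibly to the next expectation. For every function $|\zeta|\le1$,
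$$\int\zeta\,\mathcal Mq=\mathbb E[\Lambda(Y)\zeta(Y')]=\int\zeta\,q\,\frac{\phi_e}\phi\,(1-tT_{Bh})+\tilde O(t^2).$$
Since $h+Bh=\Gamma^{-1}h$, it follows that
$$\big\|\mathcal M\bar q-\bar q\,(1-tT_{\Gamma^{-1}h})\big\|_1=\tilde O(t^2).\tag{30}$$

A Markov kernel contracts the $L^1$ distance, so $\|\mathcal Mf^*-\mathcal M\bar q\|_1=\tilde O(\eta)$. By (27) and (28), also $\|(f^*-\bar q)T_{\Gamma^{-1}h}\|_1=\tilde O(\eta)$. Comparing (29) with (30) and dividing by $t$ gives
$$\mathbb E_{f^*}\big|\mathbb E[U_w\mid Y]-T_{\Gamma^{-1}h}\big|=\tilde O(t).$$
The claim follows from $V_w=T_w-U_w$. ∎

We now use optimality. Put $\rho=\ln(f^*/\bar q)$ and $\hat G=\mathbb E[\chi(V_w(X^*))\mid Y]$, so that $|\hat G|\le2\ell$. The optimality condition and (21) give, almost surely,
$$\mathbb E[\rho(Y)\mid X^*]=\tilde O(1/k)-d(X^*).$$
By (27), $\int f^*\rho\,\hat G=\mathbb E[\rho(Y)\chi(V_w(X^*))]=\tilde O(1/k)$. The function $f^*\rho-f^*+\bar q$ is nonnegative and has integral $\tilde O(1/k)$. Therefore
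$$\int(f^*-\bar q)\,\hat G=\tilde O(1/k).\tag{31}$$

Let $J=\hat G-\chi(T_{w'})$, so that $|J|\le4\ell$. Proposition 6, (27) and (28) give $\int(f^*+\bar q)J^2=\tilde O(k^{-1/8})$. Since $\int(\sqrt{f^*}-\sqrt{\bar q})^2\le D(f^*\|\bar q)$, Cauchy–Schwarz gives
$$\left|\int(f^*-\bar q)J\right|\le\left(2D(f^*\|\bar q)\int(f^*+\bar q)J^2\right)^{1/2}=\tilde O(k^{-9/16}).$$
Combining this with (28) and (31), we obtain
$$\mathbb E_{f^*}T_{w'}=\mathbb E_qT_{w'}+\tilde O(k^{-9/16}).\tag{32}$$

Finally, let $v$ be bounded with $\langle v\rangle=0$, and choose
$$w=\frac1{p^2}\left(v-\frac{\langle uv/p^2\rangle}{1+\langle u^2/p^2\rangle}\,u\right).$$
This vector is bounded because $p_j\ge\epsilon$. By (18), $\Gamma w-mw=v$. Thus $w'=\Gamma^{-1}v=v+\frac12\langle\omega v\rangle\mathbf 1$.

By (27), $\sqrt{2k}\,\mathbb E_{f^*}T_{\mathbf 1}=-\mathbb E\,r(X^*)=\tilde O(\eta)$. Equation (32) and Proposition 3(d) then yield
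$$\sum_{j\le k}v_j(\mathbb EX_j^{*2}-p_j)=\sqrt{2k}\,\mathbb E_{f^*}T_v=\langle v\,g(N)\rangle+\tilde O(k^{-1/16}).$$
Every vector in $[-1,1]^k$ is the sum of such a $v$ and a bounded multiple of $\mathbf 1$. This proves (13). ∎

## V. Asymptotic behavior

In the first corollary, $R$ and $L$ are in the original units of (1).

**Corollary 1.** Let $n\to\infty$ with $R^2/n\to P\in(0,\infty)$. Suppose that the empirical law of the $\lambda_j^2$ converges weakly to a probability law $\nu\ne\delta_0$ on $[0,\infty)$. Let $L_\infty$ solve $\int(L_\infty-1/x)^+d\nu(x)=P$, and assume $\nu(\{1/L_\infty\})=0$. Then $C_{\rm wf}-C$ and $C_{\rm wf}-C_{\rm pk}$ both converge to (7). In the limit, $a$ and $b$ are the second and fourth moments of $1-1/(L_\infty x)$ under $\nu$ conditioned on $x>1/L_\infty$.

*Proof.* The function $(L-1/x)^+$ is bounded and continuous in $x$. Its integral is strictly increasing in $L$ wherever it is positive, so $L\to L_\infty$. Since there is no atom at $1/L_\infty$, the ratio $k/n$ has a positive limit, $s/k\to0$, and the moments of $p$ converge. The limit of $\langle p(1-p)\rangle$ is positive, so Theorem 1 applies. ∎

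By the Marchenko–Pastur theorem, this applies almost surely, at every $P$, to matrices with i.i.d. $\mathcal N(0,1/n)$ entries and a fixed aspect ratio.

For a fixed full-rank spectrum and $R\to\infty$, we have $1-a\sim2\langle\lambda^{-2}\rangle/L$. Formula (7) then grows as $\ln R+O(1)$, in agreement with the one lost DoF of [8]. Our error bounds are not uniform in this limit.

**Corollary 2.** Under the hypotheses of Theorem 3, the profile $g-\bar g$ changes sign exactly once on $[0,1]$, from negative to positive. Hence, for every $i\le k$, the $i$ strongest modes together receive at most their water-filling energy, up to $\tilde O(k^{-1/16})$. The profile has its maximum strictly inside $(0,1)$.

*Proof.* Since $g''(x)=-24x(1-x)/\mu$, the function $g$ is strictly concave on $[0,1]$. We have $g(0)=0$ and $g(1)>0$, so $\bar g>0$. Direct substitution gives
$$\tfrac\mu2\big(g(1)-\bar g\big)=\langle p(\beta-m)\rangle+\langle Np^3\rangle.$$
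This is positive because $\beta\ge\mu$ and, by Chebyshev's sum inequality, $\langle pm\rangle\le\mu\langle p\rangle$. The single sign change follows.

The $N_j$ are nondecreasing and the numbers $g(N_j)-\bar g$ sum to zero. Their partial sums are therefore nonpositive, and (13) gives the second claim. Finally, $g'(0)>0$ and $g'(1)=2(\beta-1)/\mu<0$. ∎

## VI. Numerical results

Take $H=\operatorname{diag}(\lambda I_{n/2},I_{n/2})$ and $R^2=nP$. This is the $2\times2$ channel of [8], repeated $n/2$ times under one envelope constraint. The table evaluates the limits (7), (11) and (13) as $n\to\infty$. No simulation is involved. The last column is the total energy moved to the weak half, in units of $L$.

| $\lambda$ | $P$ | Optimal loss $\Delta$ | Loss $\Delta_0$ with $\tau=0$ | Energy moved |
|---|---|---|---|---|
| 2 | $\uparrow 3/8$ | 0.132 | 0.132 | – |
| 2 | $\downarrow 3/8$ | 0.080 | 0.132 | – |
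| 2 | 1 | 0.138 | 0.173 | 0.42 |
| 10 | 1 | 0.336 | 0.689 | 0.93 |
| 10 | 0.6 | 0.329 | 1.322 | 0.95 |

For $\lambda=2$, water-filling begins to use the weak modes at $P=3/8$. The first two rows show that the limiting loss is discontinuous there.

For $\lambda=10$, the perturbation (9) removes half or more of the loss. Equation (16) suggests why. The energy of mode $j$ is observed with a noise variance proportional to $1-p_j^2$, so the receiver measures it most precisely on the strong modes. Plain conditioning enforces the constraint mainly on those modes. The perturbation passes part of this burden to the weak modes, where it is harder to see.

## VII. Conclusion

We considered large Gaussian MIMO channels with a fixed fraction of the active modes at moderate SNR and few modes close to the water level. For these channels, the constant envelope and peak power constraints both cost $\Delta+o(1)$ nats relative to water-filling. Attaining this requires the power allocation to fluctuate along the direction $p^2-\langle p^2\rangle$. When all modes are separated from the water level, the mean allocation of the optimizer differs from water-filling by an explicit quartic profile of order $1/k$ per mode. The exact constant remains open when a positive fraction of the modes lie at the water level, and when (4) fails.
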